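# Limit laws at the onset of a gradual change

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the kernel CUSUM statistic of Nie and Nicolae (2021) near the time at which a gradual change starts. Their main theorem treats fixed times before and after this onset. We extend it to dependent data and unbounded kernels, correct its post-change limit, and determine the transition between its two regimes. The transition has two critical scales, and between them the fluctuations are exponential. This yields limit laws for both of their estimators. In particular, with limiting probability one half, the recommended max-gap estimator has error of exact order $1/\log^2T$. We then construct an estimator that improves the rate from $(\log T/T)^{1/\kappa}$ to $T^{-1/(\kappa-1)}$, where $\kappa$ is the unknown order of the change, and give a confidence interval with asymptotically exact coverage.

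## 1 Introduction

When the distribution of a time series drifts away from a stable state, one wants to know when the drift began and how precisely that time can be determined. The signal vanishes at the onset, so the answer depends on the behavior of a statistic in a shrinking neighborhood of an unknown point.

Limit laws for onset estimators are available in special models, such as polynomial trends (Hušková, 1999) and one-sided changes of a scalar mean (Mallik et al., 2013). For general changes in distribution, Vogt and Dette (2015) obtain a rate of convergence but no limit law.

Nie and Nicolae (2021) introduced a kernel statistic $\widehat{\mathcal D}_T(u)$ that measures variation on $[0,u]$. Their Theorem 4.4 gives a chi-square-type limit for fixed $u$ before the onset and a Gaussian-type limit for fixed $u$ after it. Their estimators, however, are determined by times that approach the onset, where that theorem gives no information. They state consistency for the estimators, and rates only for surrogates built from the two fixed-time limits.

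We strengthen their theorem so that it covers the transition, and derive the limit laws of the actual estimators. We also give a faster estimator and a confidence interval, neither of which requires the order, size or direction of the change to be known.

## 2 Problem Statement

We observe $Y_{t,T}\sim P_{t/T}$, $t=1,\dots,T$. The sequence is stationary up to rescaled time $\rho\in(0,1]$, and $\rho=1$ means that there is no change. The goal is inference on $\rho$.

Let $k$ be a positive semidefinite kernel with separable reproducing kernel Hilbert space $\mathcal H$. Put
$$\phi(y)=k(y,\cdot)-\mathbb E_{P_0}k(Y,\cdot),\qquad \mu(u)=\mathbb E_{P_u}\phi(Y),\qquad I(v)=\int_0^v\mu(w)\,dw .$$
The population measure of variation is
$$\mathcal D(u)=\max_{0\le v\le u}\|\Delta(u,v)\|^2,\qquad \Delta(u,v)=I(v)-\tfrac vuI(u).$$

**Notations.** $\|\cdot\|$ is the norm of $\mathcal H$, $\|X\|_2^2=\mathbb E\|X\|^2$, and $x_+=\max(x,0)$. The symbol $\Rightarrow$ denotes weak convergence, locally uniformly for processes. $W$ is a standard two-sided Brownian motion. Constants $c,C>0$ do not depend on $T$.

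## 3 Methodology

**Existing statistic.** Let $F_T$ be the linear interpolation of $F_T(l/T)=T^{-1/2}\sum_{t\le l}\phi(Y_{t,T})$, and define
$$T\widehat{\mathcal D}_T(u)=\max_{0\le v\le u}\big\|F_T(v)-\tfrac vuF_T(u)\big\|^2 .$$
For $u=t/T$ the maximum is attained on the grid, and this is the statistic computed by Nie and Nicolae.

**Existing estimators.** For a threshold $b$, their original and max-gap estimators are
$$\hat\rho(b)=\frac1T\sum_{t=1}^T\mathbb I\big(T\widehat{\mathcal D}_T(t/T)\le bt/T\big),\qquad
\check\rho(b)\in\arg\max_{u\le\hat\rho(b)}\big[ub-T\widehat{\mathcal D}_T(u)\big].$$
They recommend taking $b$ proportional to $\log T$.

**Proposed estimator.** We first estimate the shape of the change from the way $\hat\rho(b)$ moves with $b$. Let $\hat\rho_1=\hat\rho(T^{1/3})$ and $d_j=\hat\rho(2T^{j/3})-\hat\rho(T^{j/3})$ for $j=1,2$. Set
$$\hat\kappa=\frac{\log T}{3\log(d_2/d_1)},\qquad \hat m=\hat\rho_1T^{-2/3}\Big(\frac{2^{1/\hat\kappa}-1}{d_1}\Big)^{\hat\kappa}.$$
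Next we estimate the direction of the change and the noise level in that direction. With $\hat u=\hat\rho_1/2$, $n=\lfloor\sqrt T\rfloor$ and $J=\lfloor \hat uT/n\rfloor$, put
$$\widehat F(u)=F_T(u)-\frac u{\hat u}F_T(\hat u),\qquad \hat e=\frac{\widehat F(\hat\rho_1)}{\|\widehat F(\hat\rho_1)\|},\qquad
\hat\sigma^2=\frac T{Jn}\sum_{j=1}^J\Big\langle\hat e,\widehat F\big(\tfrac{jn}T\big)-\widehat F\big(\tfrac{(j-1)n}T\big)\Big\rangle^2 .$$
Finally, define
$$\hat\ell=\Big(\frac{\hat\sigma^2}{\hat mT}\Big)^{1/(\hat\kappa-1)},\qquad
\tilde\rho\in\arg\min_{0\le u\le\hat\rho_1}\Big[\langle\hat e,\widehat F(u)\rangle-\hat\sigma\hat\ell^{-1/2}u\Big].\tag{1}$$
All these quantities are functions of the kernel matrix.

**Confidence interval.** For $\kappa>2$, let $Q_\kappa$ be the distribution function of
$$\eta_\kappa=\arg\min_{s\in\mathbb R}\big[W(s)+s_+^{\kappa/2}-s\big].$$
The interval is $\mathcal C_\alpha=\{u:\alpha/2\le Q_{\hat\kappa}((\tilde\rho-u)/\hat\ell)\le1-\alpha/2\}$. Under the assumptions below, everything is well defined with probability tending to one.

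## 4 Theory

**Asymptotic distribution of $\widehat{\mathcal D}_T$.** We describe dependence by the coefficients of Wu (2005).

**Assumption 1.** *We have $\phi(Y_{t,T})=\mu(t/T)+X_t(t/T)$, where $X_t(u)=f(u;\varepsilon_t,\varepsilon_{t-1},\dots)$ is centered and the $\varepsilon_t$ are i.i.d. Moreover:*

*(i) $u\mapsto X_0(u)$ is continuous in $L^2$, and $\mu$ is continuous with bounded variation.*

*(ii) $\sum_{j\ge0}\theta_j<\infty$, where $\theta_j=\sup_u\|X_j(u)-X_j'(u)\|_2$ and $X_j'(u)$ is obtained by replacing $\varepsilon_0$ with an independent copy.*

*(iii) For $u\le\rho$, $\mu(u)=0$ and $f(u;\cdot)=f(0;\cdot)$.*

*Remark* 4.1. This contains the setting of Nie and Nicolae, in which the data are independent, $P_u$ is weakly continuous, and $\phi$ is bounded and Lipschitz. The simultaneous Skorokhod representation of Blackwell and Dubins (1983) then provides, in law, an $L^2$-continuous $f(u;\varepsilon_t)$. Their local stationarity condition makes $\mu$ Lipschitz. Assumption 1 needs only second moments of the features.

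Let $\Sigma(u)=\sum_{j\in\mathbb Z}\mathbb E[X_0(u)\otimes X_j(u)]$ and $\Sigma=\Sigma(0)$.

**Assumption 2.** *We have $\rho<1$. For some $p=\kappa/2>1$, $m>0$ and unit vector $e$,*
$$\mu(\rho+h)/h^{p-1}\to p\sqrt m\,e\quad(h\downarrow0),\qquad \sigma^2:=\langle\Sigma e,e\rangle>0 .$$

*Remark* 4.2. This implies $\mathcal D(\rho+h)\sim mh^\kappa$, which is the cusp condition of Nie and Nicolae. It is somewhat stronger, mainly in giving the change a limiting direction. A linear onset has $\kappa=4$.

Let $\mathbb W$ be the centered continuous Gaussian process in $\mathcal H$ with independent increments and $\operatorname{Cov}\mathbb W(v)=\int_0^v\Sigma(w)dw$. Let $\widetilde{\mathbb W}$ be an independent two-sided Brownian motion with covariance $\Sigma$. Put
$$\mathbb B(u,v)=\mathbb W(v)-\tfrac vu\mathbb W(u),\qquad B(v)=\mathbb B(\rho,v),\qquad \Psi(r)=\max_{v\le\rho}\big\|B(v)-\tfrac v\rho re\big\|^2 .$$
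By Lemma 2 below, under Assumption 2, $\|B\|$ has a unique maximizer $v^*$ and $\Psi$ has a unique minimizer $r^*\in\mathbb R$. Set $\gamma=-2(v^*/\rho)B(v^*)$. Our main result is the following.

**Theorem 4.3.** *Suppose Assumption 1 holds.*

*(1) As a process in the uniform norm on $(0,\rho]$, $\ T\widehat{\mathcal D}_T(u)\Rightarrow\max_{v\le u}\|\mathbb B(u,v)\|^2$.*

*(2) For fixed $u>\rho$, with $V(u)=\{v\le u:\|\Delta(u,v)\|^2=\mathcal D(u)\}$,*
$$\sqrt T\,[\widehat{\mathcal D}_T(u)-\mathcal D(u)]\Rightarrow\max_{v\in V(u)}2\langle\Delta(u,v),\mathbb B(u,v)\rangle .$$

*Suppose that Assumption 2 also holds.*

*(3) If $\ell\to0$, $T\ell\to\infty$ and $(mT\ell^{\kappa-1})^{1/2}\to a\in[0,\infty)$, then, as a process in $s\in\mathbb R$,*
$$\ell^{-1/2}\,T[\widehat{\mathcal D}_T(\rho+s\ell)-\widehat{\mathcal D}_T(\rho)]\Rightarrow\big\langle\gamma,\widetilde{\mathbb W}(s)+as_+^pe\big\rangle .$$
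*On $s\le0$ the third condition on $\ell$ is not needed.*

*(4) As a process in $r\ge0$, jointly with (1) and (3),*
$$T\widehat{\mathcal D}_T\big(\rho+(r^2/(mT))^{1/\kappa}\big)\Rightarrow\Psi(r).$$

*(5) Let $h\to0$ and $Th^\kappa\to\infty$, and put $\nu=(mTh^{\kappa+1})^{1/2}$. There are variables $(E_T,Z_T)\Rightarrow(E,Z)$, with $E\sim\mathrm{Exp}(1)$ and $Z\sim N(0,1)$ independent, such that*
$$T[\widehat{\mathcal D}_T(u)-\mathcal D(u)]=\rho\sigma^2E_T+2\sigma\nu Z_T+o_p(1+\nu).\tag{2}$$
*For every sequence $\epsilon_T\to0$, this holds uniformly on $\mathcal U_T=\{u:|u-\rho-h|\le\epsilon_Th\}$.*

*Remark* 4.4. Parts (4) and (5) cover every sequence $u=\rho+h\downarrow\rho$, up to passing to subsequences.

| Distance from the onset | Limit law |
|---|---|
| $h\ll T^{-1/\kappa}$ | the null law $\Psi(0)$ |
| $h\asymp T^{-1/\kappa}$ | the noncentral maximum $\Psi(r)$ |
| $T^{-1/\kappa}\ll h\ll T^{-1/(\kappa+1)}$ | exponential |
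| $h\asymp T^{-1/(\kappa+1)}$ | exponential plus independent Gaussian |
| $T^{-1/(\kappa+1)}\ll h\ll1$ | Gaussian |

Parts (3) and (5) describe terms of size $o_p(1)$ in $(T\widehat{\mathcal D}_T)^{1/2}$. A functional central limit theorem on $[0,1]$ does not determine them.

*Remark* 4.5. Part (2) corrects Theorem 4.4(2) of Nie and Nicolae, where the Gaussian process of their Equation (36) is maximized over all of $[0,u]$. Take $k(y,y')=yy'$, mean $(u-\frac12)_+^2$ and independent Rademacher errors. Then $\Delta(1,v)=(v-\frac12)_+^3/3-v/24$, so $V(1)$ is a single interior point. The limit is therefore a nondegenerate centered normal variable, whereas the maximum over $[0,1]$ is nonnegative.

**Localization.** In the next two theorems $b=b_T$ may be random, provided $b/\bar b\to1$ in probability for a deterministic sequence $\bar b$.

**Theorem 4.6.** *Suppose Assumptions 1 and 2 hold, $\bar b/\log\log T\to\infty$ and $\bar b/T\to0$. Put $h=(\rho\bar b/(mT))^{1/\kappa}$, and let $u_T>\rho$ solve $T\mathcal D(u_T)=u_Tb$. Then $(\hat\rho-\rho)/h\to1$ in probability, and*
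$$\frac{\kappa b}{h}(u_T-\hat\rho)=\sigma^2E_T+2\sigma\sqrt{bh/\rho}\;Z_T+o_p\big(1+\sqrt{bh}\big).$$
*In particular, if $\bar b\asymp\log T$, the left side converges weakly to $\sigma^2E$.*

**Theorem 4.7.** *Suppose Assumptions 1 and 2 hold, $\bar b/\log\log T\to\infty$ and $\bar b=o(T^{1/(2\kappa-2)})$. Let $\zeta=\arg\max_{s\ge0}[W(s)-s]$ be independent of $B$. Then*
$$\Big((mT)^{1/\kappa}(\check\rho-\rho)_+,\ b^2(\rho-\check\rho)_+\Big)\Rightarrow\Big((r^*_+)^{2/\kappa},\ \langle\Sigma\gamma,\gamma\rangle\,\zeta\,\mathbb I(r^*<0)\Big),$$
*and $\mathbb P(r^*>0)=\mathbb P(r^*<0)=1/2$.*

*Remark* 4.8. With the recommended threshold, $\check\rho$ is late by order $T^{-1/\kappa}$ or early by order $1/\log^2T$, each with limiting probability one half. Thus $\mathbb E|\check\rho-\rho|\ge c/\log^2T$ for large $T$. The advantage over $\hat\rho$ reported at moderate sample sizes is reversed in the rate of convergence.

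**Theorem 4.9.** *Under Assumptions 1 and 2, $\hat\ell=(1+o_p(1))(\sigma^2/(mT))^{1/(\kappa-1)}$,*
$$(\tilde\rho-\rho)/\hat\ell\Rightarrow\eta_\kappa,\qquad\text{and}\qquad\mathbb P(\rho\in\mathcal C_\alpha)\to1-\alpha .$$

*Remark* 4.10. For a linear onset, the error falls from $(\log T/T)^{1/4}$ to $T^{-1/3}$. The classical two-point argument shows that the new order cannot be improved locally uniformly. Take the linear kernel, i.i.d. $N(0,1)$ errors, and the two means
$$(u-\rho)_+^{p-1}\qquad\text{and}\qquad\min\{(u-\rho)_+,2(u-\rho-\delta)_+\}^{p-1},\qquad \delta=T^{-1/(\kappa-1)} .$$
Both have order $\kappa$, and their onsets are $\delta$ apart. They differ only on $[\rho,\rho+2\delta]$, by at most $(2\delta)^{p-1}$. The Kullback–Leibler divergence is thus $O(T\delta^{\kappa-1})=O(1)$, so no estimator has error $o_p(\delta)$ under both.

## 5 Related Work

**Difference with Nie and Nicolae (2021).** The statistic, $\hat\rho$ and $\check\rho$ are theirs, and (1) adapts their max-gap idea. Their Theorem B.1 bounds the early and late errors of a surrogate for $\check\rho$ by $O_p(1/b)$ and $o_p((b/T)^{1/\kappa})$. Theorem 4.7 gives the exact orders and the joint law for $\check\rho$ itself.

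**Gradual changes.** In our notation, the rate of Vogt and Dette (2015) is $O_p((b/T)^{1/\kappa})$ with $b\to\infty$. Rates for related problems are proved by Hoffmann et al. (2018), Bastian and Dette (2024, 2025) and Hušková et al. (2026). Kirch et al. (2026) study tests for gradual changes in functional data.

The closest precedent for Theorem 4.9 is Mallik et al. (2013). For a one-sided change in a scalar mean, they obtain the same rate, a limit law and confidence intervals from a cumulative criterion tuned to the order of the change. We know of no earlier limit law for a general change in distribution of unknown order.

**Limit theory for CUSUM processes.** Parts (1) and (2) of Theorem 4.3 use standard tools: an invariance principle, as in Sharipov et al. (2016) and Heinrichs and Rodríguez (2026), and directional differentiation of a maximum (Shapiro, 1991). Boniece et al. (2026) obtain null limits and delay bounds for kernel monitoring of abrupt changes under dependence. The Gaussian term in Theorem 4.6 is analogous to the normal limit for detection delays of Aue and Horváth (2004). The main new content of Theorem 4.3 is in parts (3)–(5).

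## 6 Discussion

The passage from the null regime to the Gaussian regime determines how both existing estimators behave. Our results are asymptotic and concern a fixed model. We do not claim that the coverage of $\mathcal C_\alpha$ is uniform over models. The pilot estimates $\hat\kappa$ and $\hat m$ may converge slowly, and we have not studied finite-sample performance.

## A Technical Proofs

**Notations.** "Whp" means with probability tending to one. Put
$$S_T=F_T-\sqrt TI,\qquad U_\ell(s)=\ell^{-1/2}[S_T(\rho+s\ell)-S_T(\rho)],$$
where $s$ is restricted by $\rho+s\ell\in[0,1]$. We use the argmax theorem in the following form. If processes converge locally uniformly in law, their maximizers are tight, and the continuous limit has a unique maximizer, then maximizers and maxima converge jointly with the processes.

### A.1 Technical Lemmas

**Lemma 1.** *Under Assumption 1, $S_T\Rightarrow\mathbb W$. If $\rho<1$, the following also hold.*

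*(a) For $\ell\ge1/T$ and $K\ge1$,*
$$\mathbb E\sup_{|s|\le K}\|U_\ell(s)\|^2\le CK,\qquad \mathbb E\sup_{|s|\ge K}\|U_\ell(s)\|^2/s^2\le C/K .$$

*(b) If $\ell,\ell'\to0$ and $T\ell,T\ell'\to\infty$, then*
$$(S_T,\ U_\ell|_{s\le0},\ U_{\ell'}|_{s\ge0})\Rightarrow(\mathbb W,\ \widetilde{\mathbb W}|_{s\le0},\ \widetilde{\mathbb W}|_{s\ge0}).$$

**Lemma 2.** *Under Assumptions 1 and 2, almost surely $\|B\|$ has a unique maximizer $v^*\in(0,\rho)$, $\langle\Sigma\gamma,\gamma\rangle>0$ and $\langle\gamma,e\rangle\ne0$. Also, $\Psi$ is strictly convex, and its minimizer $r^*$ has the sign of $-\langle\gamma,e\rangle$.*

**Lemma 3.** *Under Assumptions 1 and 2, $\mathcal D(\rho+h)\sim mh^\kappa$ as $h\downarrow0$, and $\mathcal D(u)\ge c(u-\rho)^\kappa$ on $[\rho,1]$. Let $h\to0$, $R=(mTh^\kappa)^{1/2}$ and $g_u(v)=-\sqrt T\Delta(u,v)$. Uniformly in $u,u'\in\mathcal U_T$:*

*(i) $g_u(\rho+th)/R=(1-t^p)e+o(1)$, uniformly over $\rho\le\rho+th\le u$.*

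*(ii) $0\le\sqrt{T\mathcal D(u)}-\|g_u(\rho)\|=o(Rh)$.*

*(iii) $T[\mathcal D(u')-\mathcal D(u)]=(1+o(1))\,\kappa R^2(u'-u)/h$.*

### A.2 Proof of Theorem 4.3

By the triangle inequality and Lemma 1,
$$\sup_u\Big|\sqrt{T\widehat{\mathcal D}_T(u)}-\sqrt{T\mathcal D(u)}\Big|\le2\sup_v\|S_T(v)\|=O_p(1).\tag{3}$$

**Part (1).** On $[0,\rho]$ we have $F_T=S_T$. The map sending a path $x$ to $u\mapsto\max_{v\le u}\|x(v)-\frac vux(u)\|$ is Lipschitz in the uniform norm. Apply Lemma 1.

**Part (2).** Put $G_T(v)=2\langle\Delta(u,v),S_T(v)-\frac vuS_T(u)\rangle$. Expanding the square gives
$$\sqrt T[\widehat{\mathcal D}_T(u)-\mathcal D(u)]=\max_{v\le u}\Big\{\sqrt T\big[\|\Delta(u,v)\|^2-\mathcal D(u)\big]+G_T(v)\Big\}+O_p(T^{-1/2}).$$
The first term in braces is nonpositive and vanishes on $V(u)$. It tends to $-\infty$ uniformly outside each neighborhood of $V(u)$. Since $G_T$ converges weakly to a continuous process, the maximum is $\max_{V(u)}G_T+o_p(1)$, as required.

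**A common representation.** Define
$$B_T(v)=S_T(v)-\tfrac v\rho S_T(\rho),\qquad \Phi_T(A)=\max_{v\le\rho}\big\|B_T(v)-\tfrac v\rho A\big\|,$$
$$A_T(u)=\tfrac\rho uF_T(u)-F_T(\rho)=\tfrac\rho u\big[\sqrt TI(u)+S_T(u)-S_T(\rho)\big]-\tfrac{u-\rho}uS_T(\rho).\tag{4}$$
For $v\le\min(u,\rho)$ we have the identity
$$F_T(v)-\tfrac vuF_T(u)=B_T(v)-\tfrac v\rho A_T(u).\tag{5}$$
Parts (3), (4) and (5) come from the behavior of $\Phi_T$ at small, bounded and large arguments, respectively.

Let $v_A$ attain $\Phi_T(A)$, and put $\gamma_T(A)=-2(v_A/\rho)B_T(v_A)$. Evaluating the squared norm at $v_0$ and at $v_A$ gives
$$\langle\gamma_T(0),A\rangle\le\Phi_T(A)^2-\Phi_T(0)^2\le\langle\gamma_T(A),A\rangle+\|A\|^2.\tag{6}$$
For parts (3) and (4), use a Skorokhod representation to make the convergence in Lemma 1(b), with $\ell'=\ell$, almost sure. This also gives their joint convergence with part (1).

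**Part (3).** Let $u=\rho+s\ell$ with $|s|\le K$. By (4), uniformly in $s$,
$$\ell^{-1/2}A_T(u)\to\widetilde{\mathbb W}(s)+as_+^pe .$$
For $s\le0$ we have $I(u)=0$, so the condition involving $a$ is not used.

For $v$ between $u$ and $\rho$, the norms entering $T\widehat{\mathcal D}_T(u)$ or $\Phi_T(A_T(u))$ tend to zero uniformly, while $\Phi_T(0)^2\to\Psi(0)>0$. By (5), eventually $T\widehat{\mathcal D}_T(u)=\Phi_T(A_T(u))^2$ for all these $u$.

Uniqueness of $v^*$ gives $v_A\to v^*$ and $\gamma_T(A)\to\gamma$ as $T\to\infty$ and $A\to0$. The claim follows from (6).

**Part (4).** Let $u=\rho+(r^2/(mT))^{1/\kappa}$ with $r\le K$. Then $A_T(u)\to re$ uniformly, so the squared maximum over $v\le\rho$ tends to $\Psi(r)$. At $v=\rho+t(u-\rho)$, $0\le t\le1$, the squared norm tends uniformly to $(1-t^p)^2r^2\le r^2\le\Psi(r)$.

**Part (5).** Use $R$ and $g_u$ from Lemma 3, so that $R\to\infty$ and $\nu=R\sqrt h$. All estimates below are uniform in $u\in\mathcal U_T$. Define
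$$Z_T=\frac{\langle e,U_h(1)\rangle}\sigma,\qquad \xi_T=\max_{-\rho R^2\le s\le0}\Big[\frac s\rho-\langle e,U_{R^{-2}}(s)\rangle\Big],\qquad E_T=\frac{2\xi_T}{\rho\sigma^2}.$$
Both $Th$ and $TR^{-2}$ diverge. By Lemma 1(a), the maximum defining $\xi_T$ is attained in $[-K,0]$ with probability at least $1-C/K$. The variable $\max_{s\ge0}[\sigma W(s)-s/\rho]$ is exponential with mean $\rho\sigma^2/2$. Lemma 1(b) therefore gives the stated limit of $(E_T,Z_T)$.

*Splits $v\in[\rho,u]$.* The norm to be maximized is $\|g_u(v)+N_u(v)\|$, where
$$N_u(v)=\tfrac vuS_T(u)-S_T(v)=S_T(u)-S_T(v)+O_p(h)=O_p(\sqrt h).$$
By Lemma 3(i), there is a deterministic $\delta_T\to0$ such that whp the maximizers over $[\rho,u]$ of both $\|g_u\|$ and $\|g_u+N_u\|$ lie in $[\rho,\rho+\delta_Th]$. On that interval $g_u/R=e+o(1)$. Also $N_u=\sqrt h\,(U_h(1)+o_p(1))$ there, by Lemma 1(b). Hence, on that interval,
$$\|g_u(v)+N_u(v)\|=\|g_u(v)\|+\sigma\sqrt hZ_T+o_p(\sqrt h).\tag{7}$$
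Since $\|g_u\|$ is nondecreasing on $[0,\rho]$, its maximum over $[\rho,u]$ is $\sqrt{T\mathcal D(u)}$. Thus
$$\max_{\rho\le v\le u}\|g_u(v)+N_u(v)\|=\sqrt{T\mathcal D(u)}+\sigma\sqrt hZ_T+o_p(\sqrt h).\tag{8}$$

*Splits $v\le\rho$.* Write $A=A_T(u)=g_u(\rho)+N_u(\rho)$, so that $A/R=e+o_p(1)$. For $v=\rho+s/R^2$ with $s\le0$,
$$RB_T(v)=U_{R^{-2}}(s)-\frac{s}{\rho R}S_T(\rho).$$
Consider $H(s)=R\big(\|\frac v\rho A-B_T(v)\|-\|A\|\big)$, which vanishes at $0$. The triangle inequality gives
$$H(s)\le-(1+o_p(1))|s|/\rho+\|U_{R^{-2}}(s)\| .$$
By Lemma 1(a), this is negative for all $s\le-K$ with probability at least $1-C/K-o(1)$.

On $[-K,0]$, apply $\|x-y\|=\|x\|-\langle x,y\rangle/\|x\|+O(\|y\|^2/\|x\|)$ with $x=\frac v\rho A$ and $y=B_T(v)$. This gives $H(s)=s/\rho-\langle e,U_{R^{-2}}(s)\rangle+o_p(1)$. Letting $K\to\infty$ yields $\Phi_T(A)=\|A\|+(\xi_T+o_p(1))/R$. By (7) at $v=\rho$,
$$\Phi_T(A)=\|g_u(\rho)\|+\sigma\sqrt hZ_T+\xi_T/R+o_p(\sqrt h+1/R).\tag{9}$$

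*Combining the two ranges.* Put $d=\sqrt{T\mathcal D(u)}-\|g_u(\rho)\|$. Taking the larger of (8) and (9),
$$\sqrt{T\widehat{\mathcal D}_T(u)}-\sqrt{T\mathcal D(u)}=\sigma\sqrt hZ_T+\xi_T/R-\min(d,\xi_T/R)+o_p(\sqrt h+1/R).$$
By Lemma 3(ii), $0\le\min(d,\xi_T/R)\le(d\xi_T/R)^{1/2}=o_p(\sqrt h)$. Multiplying by the sum of the two square roots, which is $2R(1+o_p(1))$, gives (2). ∎

### A.3 Proof of Lemma 1

Let $\Pi_t$ be the difference between the conditional expectations given $(\varepsilon_i)_{i\le t}$ and given $(\varepsilon_i)_{i<t}$. Then $X_t(u)=\sum_{j\ge0}\Pi_{t-j}X_t(u)$ and $\|\Pi_{t-j}X_t(u)\|_2\le\theta_j$. Doob's inequality, applied for each $j$, gives
$$\Big\|\max_{l\le n}\Big\|\sum_{t=i+1}^{i+l}X_t(t/T)\Big\|\Big\|_2\le2\sqrt n\sum_j\theta_j.\tag{10}$$
Bounded variation of $\mu$ gives $\sup_v\|\mathbb ES_T(v)\|\le CT^{-1/2}$. These two facts prove the first bound in (a). Summing over the shells $2^jK\le|s|\le2^{j+1}K$ proves the second.

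For the weak limits, the mean is negligible because $T\ell,T\ell'\to\infty$. Approximate $X_t(u)$ by
$$X_t^\epsilon(u)=P\,\mathbb E[X_t([u])\mid\varepsilon_t,\dots,\varepsilon_{t-q}].$$
Here $P$ is a finite-rank orthogonal projection, and $[u]$ rounds $u$ down to a finite grid containing $0$ and $\rho$. The path $u\mapsto X_0(u)$ is uniformly continuous with compact range in $L^2$, so we can arrange $\sup_u\|X_0(u)-X_0^\epsilon(u)\|_2\le\epsilon$.

The difference $X-X^\epsilon$ satisfies (10) with $\sum_j\theta_j$ replaced by $\sum_j\min(2\theta_j,\epsilon)$, which tends to zero with $\epsilon$. Since $\Sigma(u)=\operatorname{Cov}(\sum_j\Pi_0X_j(u))$, the same bound shows that the long-run covariances of $X^\epsilon$ converge to $\Sigma(u)$ in trace norm, uniformly in $u$. Their Gaussian limits therefore converge too. By Theorem 3.2 of Billingsley (1999), it suffices to treat $X^\epsilon$.

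This array is finite-dimensional, $q$-dependent, piecewise stationary, and stationary near $\rho$. Donsker's theorem for $q$-dependent sequences gives each marginal limit. For independence, fix compact ranges of $s$. Remove the $o(T)$ observations in the local windows from $S_T$, and remove $q+1$ observations at each junction. The three processes change by $o_p(1)$ and become independent. ∎

### A.4 Proof of Lemma 2

**Uniqueness.** Lemma 2.6 of Kim and Pollard (1990) states that a continuous Gaussian process on a $\sigma$-compact metric space almost surely has at most one maximizer, provided all increments between distinct points have positive variance. Apply it to $\langle z,B(v)\rangle$. Here $v\in(0,\rho)$, and $z\ne0$ ranges over the unit ball of $\overline{\operatorname{ran}}\,\Sigma$ with its weak topology. This proves that $v^*$ is unique. As $\gamma$ is a nonzero element of $\overline{\operatorname{ran}}\,\Sigma$, we have $\langle\Sigma\gamma,\gamma\rangle>0$.

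**Nonorthogonality.** Let $\psi_j$ be orthonormal eigenvectors of $\Sigma$ for its positive eigenvalues, and let $z\neq0$ be a finite linear combination of them. Put $w(v)=v(\rho-v)$. Let $\mathcal N$ be the set of nonzero continuous paths $x$, vanishing at $0$ and $\rho$, such that $\langle x(v),z\rangle=0$ at some maximizer $v$ of $\|x\|$. For such $x$ and $v$, and any $t\ne0$,
$$\max\|x+twz\|^2\ge\max\|x\|^2+t^2w(v)^2\|z\|^2>\max\|x\|^2 .$$
So each line parallel to $wz$ meets $\mathcal N$ at most once. The path $wz$ belongs to the Cameron–Martin space of $B$. We can therefore write $B=B'+Z'wz$, with $Z'$ a nondegenerate normal variable independent of $B'$. Conditioning on $B'$ gives $\langle B(v^*),z\rangle\ne0$ almost surely.

Now let $e_j=\langle e,\psi_j\rangle$. Some $e_j$ is nonzero because $\sigma>0$. If only finitely many are nonzero, take $z=\sum_je_j\psi_j$.

Otherwise, multiply the independent coordinate processes $\langle B,\psi_j\rangle$ by independent random signs. This preserves the law of $B$ and does not move $v^*$. Given $B$, the resulting value of $\langle B(v^*),e\rangle$ is a Rademacher series with coefficients $e_j\langle B(v^*),\psi_j\rangle$. Infinitely many of these are nonzero, by the case $z=\psi_j$. The Erdős–Littlewood–Offord inequality bounds every atom of a signed sum of $n$ nonzero numbers by $C/\sqrt n$. The series thus has no atoms, and $\langle\gamma,e\rangle\ne0$ almost surely.

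**The function $\Psi$.** It is convex and satisfies $\Psi(r)\ge r^2$. At each $r$ its defining maximum is attained at some $v>0$, so a strictly convex quadratic touches it from below. Hence $\Psi$ is strictly convex. Inequality (6) with $B$ in place of $B_T$ gives $\Psi'(0)=\langle\gamma,e\rangle$, which determines the sign of $r^*$. ∎

### A.5 Proof of Lemma 3

Integration gives $I(\rho+x)=\sqrt m\,x^p(e+o(1))$ as $x\downarrow0$, which proves (i). Since $g_u(v)=(v/\rho)g_u(\rho)$ for $v\le\rho$, it follows that $\mathcal D(\rho+h)\sim mh^\kappa$.

If $\mathcal D(u)=0$ for some $u>\rho$, then $I$ is linear on $[0,u]$, hence zero there, which contradicts Assumption 2. Continuity of $\mathcal D$ now gives the global lower bound.

By (i), the maximizers of $\|g_u\|$ lie in an interval $[\rho,\rho+\delta_Th]$ with $\delta_T\to0$. There, write $g_u(v)=x-y$ with $x=\frac vu\sqrt TI(u)$ and $y=\sqrt TI(v)$. We have $\|y\|=o(\|x\|)$, and both vectors have direction $e+o(1)$ unless $y=0$. Therefore
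$$\|x-y\|\le\|x\|\le\|g_u(\rho)\|+C\delta_ThR,$$
which proves (ii). On the same interval, uniformly,
$$\partial_u\|g_u(v)\|^2=2\sqrt T\Big\langle g_u(v),\frac vu\mu(u)-\frac v{u^2}I(u)\Big\rangle=(1+o(1))\frac{\kappa R^2}h .$$
Integrating in $u$ and maximizing over this interval proves (iii). ∎

### A.6 Proof of Theorem 4.6

We use the law of the iterated logarithm of Cuny (2015). For a centered stationary Hilbert-valued function $X_t$ of i.i.d. innovations $(\varepsilon_i)_{i\le t}$ with $\sum_j\|\Pi_0X_j\|_2<\infty$, it gives $\|\sum_{t\le n}X_t\|=O(\sqrt{n\log\log n})$ almost surely. Applied to $X_t(0)$, this yields
$$\max_{1\le t\le\rho T}\frac{T\widehat{\mathcal D}_T(t/T)}{t/T}=O_p(\log\log T).$$
So whp all indicators in $\hat\rho$ with $t/T\le\rho$ equal one.

Fix $\epsilon\in(0,1)$. By Lemma 3, for large $T$ the ratio $T\mathcal D(u)/(u\bar b)$ is bounded above by a constant less than one on $[\rho,\rho+(1-\epsilon)h]$. It is bounded below by a constant greater than one on $[\rho+(1+\epsilon)h,1]$. By (3) and $\bar b\to\infty$, whp the indicators equal one on the first interval and zero on the second, and $u_T$ lies between the intervals. This proves $(\hat\rho-\rho)/h\to1$.

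The same conclusions hold for some $\epsilon=\epsilon'_T\to0$. Define $\mathcal U_T$ with $\epsilon_T=2\epsilon_T'+\bar b^{-1/4}$. Here $R^2=\rho\bar b$, so (2) and Lemma 3(iii) give, uniformly on $\mathcal U_T$,
$$\frac{T\widehat{\mathcal D}_T(u)-ub}\rho=(1+o_p(1))\frac{\kappa b}h(u-u_T)+\sigma^2E_T+2\sigma\sqrt{bh/\rho}\,Z_T+o_p(1+\sqrt{bh}).$$
Put
$$u^\circ=u_T-\frac h{\kappa b}\big(\sigma^2E_T+2\sigma\sqrt{bh/\rho}\,Z_T\big).$$
Then $u^\circ-u_T=O_p(h\bar b^{-1/2})$, so $u^\circ\in\mathcal U_T$ whp. Outside an interval around $u^\circ$ of length $o_p((1+\sqrt{bh})h/b)$, the indicators equal one to the left of $u^\circ$ and zero to its right. Counting grid points adds an error $O(1/T)$. This is $o_p(h/b)$ because $\bar b/(Th)\asymp h^{\kappa-1}$. ∎

### A.7 Proof of Theorem 4.7

Put $\Gamma(u)=(u-\rho)b-T[\widehat{\mathcal D}_T(u)-\widehat{\mathcal D}_T(\rho)]$. Let $u^-$ and $u^+$ maximize $\Gamma$ on $(0,\rho]$ and $[\rho,\hat\rho]$, with maxima $M^-$ and $M^+$. By Theorem 4.6, $\hat\rho\to\rho$ and $T^{1/\kappa}(\hat\rho-\rho)\to\infty$ in probability.

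Write $\gamma_T=\gamma_T(0)$. By Section A.2, $(v_0,\gamma_T)\Rightarrow(v^*,\gamma)$ jointly with parts (3) and (4) of Theorem 4.3. Evaluating (5) at $v_0$ gives
$$\Gamma(u)\le(u-\rho)b-\langle\gamma_T,A_T(u)\rangle\qquad(u\ge v_0).\tag{11}$$

**Left of the onset.** If $u\le\rho$ and $\Gamma(u)\ge0$, then $\rho-u\le T\widehat{\mathcal D}_T(\rho)/b=o_p(1)$. Thus whp only $u\ge\max(v_0,\rho/2)$ matter. Write $u=\rho+s/\bar b^2$ with $s\le0$. By (4) and (11),
$$\bar b\,\Gamma(u)\le-(1+o_p(1))|s|+2\|\gamma_T\|\,\|U_{\bar b^{-2}}(s)\| .$$
Lemma 1(a) shows that $\bar b^2(\rho-u^-)$ is tight. By Theorem 4.3(3),
$$\bar b\,\Gamma(\rho+s/\bar b^2)\Rightarrow s-\langle\gamma,\widetilde{\mathbb W}(s)\rangle .$$
Conditioning on $B$ and using Brownian scaling gives $b^2(\rho-u^-)\Rightarrow\langle\Sigma\gamma,\gamma\rangle\zeta$. Moreover, $bM^-$ has an almost surely positive and finite limit.

**Right of the onset.** Write $u=\rho+(r^2/(mT))^{1/\kappa}$. Since $2\kappa-2>\kappa$, we have $(u-\rho)b=o_p(1)r^{2/\kappa}$. By (3) and Lemma 3, $(T\widehat{\mathcal D}_T(u))^{1/2}\ge cr-O_p(1)$, so the maximizing $r$ is tight. Theorem 4.3(4) gives, jointly with the preceding limits,
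$$(mT)^{1/\kappa}(u^+-\rho)\Rightarrow(r_+^*)^{2/\kappa},\qquad M^+\Rightarrow\Psi(0)-\Psi(r^*_+).$$

**Comparison.** On $\{\langle\gamma,e\rangle<0\}=\{r^*>0\}$ the limit of $M^+$ is positive, while $M^-=o_p(1)$.

For the other sign, fix $\delta>0$ and work on the event $\langle\gamma_T,e\rangle\ge\delta$. Let $\ell=T^{-1/(\kappa-1)}$, so that $\sqrt T\ell^p=\sqrt\ell$ and $b\sqrt\ell=o_p(1)$. On $(\rho,\hat\rho]$ the direction of $I$ is $e+o_p(1)$. Hence (4), (11) and Lemma 1(a) give, whp and uniformly over this interval,
$$\ell^{-1/2}\Gamma(\rho+s\ell)\le b\sqrt\ell\,s-c\delta s^p+O_p(1)(1+s).$$
As $p>1$, on this event $M^+=O_p(\sqrt\ell)=o_p(1/b)$, so $M^+<M^-$ except with vanishing probability.

Let $\delta\downarrow0$ and use $\langle\gamma,e\rangle\ne0$. Whp, $\check\rho$ is the right maximizer when $\langle\gamma_T,e\rangle<0$ and the left maximizer otherwise. This proves the joint limit. Replacing $B$ by $-B$ changes the sign of $r^*$, so each sign has probability $1/2$. ∎

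### A.8 Proof of Theorem 4.9

**Pilot estimates.** By Theorem 4.6,
$$d_j=(1+o_p(1))(2^{1/\kappa}-1)\big(\rho T^{j/3-1}/m\big)^{1/\kappa}.$$
Hence $(\hat\kappa-\kappa)\log T=o_p(1)$. Since $\log d_1=O_p(\log T)$, it follows that $\hat m\to m$ in probability.

We have $\hat u\to\rho/2$, so $F_T(\hat u)/\hat u=O_p(1)$ and $\widehat F=\sqrt TI+O_p(1)$ uniformly. The vector $\sqrt TI(\hat\rho_1)$ has diverging norm and limiting direction $e$. Thus $\hat e\to e$ in probability.

Whp, $\hat\sigma$ is the root mean square of $J$ centered, projected and normalized block sums of $X_t(0)$. Dropping the centering changes it by $O_p(\sqrt{n/T})$. By (10), replacing $\hat e$ with $e$ changes it by $o_p(1)$. Replacing $X$ with $X^\epsilon$ from Section A.3 changes it by $O_p(\sum_j\min(2\theta_j,\epsilon))$, uniformly in $\epsilon$.

For large $n$, the normalized block sums of $\langle e,X_t^\epsilon(0)\rangle$ are 1-dependent. Their squares are uniformly integrable, by the central limit theorem and convergence of variances. The weak law of large numbers therefore applies. It extends to the random $J$ because the sum of squares is monotone in $J$ and $Jn/T\to\rho/2$. Letting $\epsilon\to0$ gives $\hat\sigma\to\sigma$ in probability.

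Consequently $\hat\ell/\ell\to1$ in probability, where $\ell=(\sigma^2/(mT))^{1/(\kappa-1)}$.

**Limit law.** Note that $\sqrt{mT}\ell^p=\sigma\sqrt\ell$, $T\ell\to\infty$, and $(\hat\rho_1-\rho)/\ell\to\infty$ in probability. Let $C_T$ be the criterion in (1). Since $\hat\rho_1\to\rho$, uniformly over $\rho+s\ell\in[0,\hat\rho_1]$,
$$\frac{C_T(\rho+s\ell)-C_T(\rho)}{\sigma\sqrt\ell}=\frac{\langle\hat e,U_\ell(s)\rangle}\sigma+(1+o_p(1))s_+^p-(1+o_p(1))s .$$
The last term absorbs the contribution $O_p(\sqrt\ell)s$ of the centering. For large $K$, whp the last two terms sum to at least $|s|/2$ on $|s|\ge K$. Lemma 1(a) then makes the minimizer tight.

By Lemma 1(b), the process converges to $W(s)+s_+^p-s$. Its minimizer is unique by the Kim–Pollard lemma. This proves $(\tilde\rho-\rho)/\hat\ell\Rightarrow\eta_\kappa$.

**Coverage.** The drift $s_+^p-s$ is locally Lipschitz. By the local law of the iterated logarithm for $W$, a fixed point is almost surely not a minimizer, so $Q_\kappa$ is continuous. Uniqueness of the minimizer and $W(s)=o(|s|)$ give $\eta_{\kappa'}\to\eta_\kappa$ almost surely as $\kappa'\to\kappa$. By Pólya's theorem, $\sup_x|Q_{\hat\kappa}(x)-Q_\kappa(x)|=o_p(1)$. Therefore $Q_{\hat\kappa}((\tilde\rho-\rho)/\hat\ell)$ converges weakly to the uniform law on $[0,1]$, which proves the coverage statement. ∎
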